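# Minimax Error Exponents for Sampling with a Fixed Number of Density Evaluations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A sampler that may evaluate an unnormalized density only $M$ times cannot in general return an exact draw. We study the smallest worst-case total variation error of one draw, when the evaluation points may be random and adaptive and all other computation is free. For densities on $[0,1]^d$ with Hardy–Krause norm at most $V$, with $d$ and $V\ge2$ fixed, the minimax error is $M^{-(1+o(1))M}$. Apart from the power of the logarithm, this is the $M$th power of the bound $(\log M)^d/M$ known for the Global Likelihood Sampler. For log-densities whose derivatives up to order $s$ are bounded by $B\ge1$, the $M$th root of the minimax error has order $\min\{1,BM^{-s/d}\}$, with constants depending on $s$ and $d$. For wrapped normal location mixtures with common scale $\sigma\le1$ and any number of modes, the error is $\exp\{-\Theta(d\sigma^2M^{1+2/d})\}$ once $M\ge(C/\sigma)^d$, with absolute constants. The lower bounds come from two random trigonometric densities that no $M$ evaluations can distinguish. The first two upper bounds come from a signed form of rejection sampling.

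**KEYWORDS** Determinantal point process; Hardy–Krause variation; Minimax lower bound; Multimodal distribution; Rejection sampling

## 1. Introduction

Bayesian computation requires draws from densities that are known only up to a constant. When the likelihood is expensive, the cost of a sampler is essentially its number of density evaluations, and this number $M$ is often fixed in advance. The draw is then approximate, and a basic question is how accurate it can be.

For Monte Carlo methods with a fixed proposal and bounded weights, the answer is well understood. Sampling/importance resampling has bias of order $1/M$, which Skare, Bølviken, and Holden (2003) reduced to $1/M^2$. Truncated rejection sampling and the independence Metropolis–Hastings chain converge geometrically (Mengersen and Tweedie 1996). Block and Polyanskiy (2023) and Kurennoy, Yarullin, and Reid (2026) gave minimax results for selecting one of $M$ independent proposals. These results do not cover samplers that learn the target, such as adaptive rejection sampling (Gilks and Wild 1992).

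Quasi-Monte Carlo methods exploit the regularity of the target through evenly spread points. The Global Likelihood Sampler (GLS) of Yi et al. (2023) evaluates the density on a randomly shifted lattice of $M$ points and selects one point with probability proportional to its value. It needs no information about the modes. For densities of bounded Hardy–Krause variation, Yi et al. bounded the Kolmogorov error of one draw by $O((\log M)^d/M)$, and they tested the method on normal mixtures. Their work raises the question of the best accuracy available for these two kinds of multimodal target.

The closest earlier results are those of Holzmüller and Bach (2023), for log-densities with derivatives up to order $s$ bounded by $B$. Put $a_M=\min\{1,BM^{-s/d}\}$. They showed that the minimax total variation error has order $a_M$ when the evaluation points are deterministic. With random points, interpolation followed by rejection sampling gave them an error of order $(Ca_M)^{M/2+1}$. Their lower bound for random points concerns the case where $BM^{-s/d}$ is large. To our knowledge, no lower bound was available in the regime where accurate sampling is possible.

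In this article we determine the error exponent for all three classes. The precise assumptions are given in Sections 3 and 5.

| Targets | $M$th root of the minimax error | Range |
|---|---|---|
| Hardy–Krause norm at most $V$ | between $c/M$ and $(\log M)^{8d+8}/M$ | $d$ and $V\ge2$ fixed, $M$ large |
| $C^s$ log-density of norm at most $B$ | of order $a_M$ | $s,d$ fixed, all $B,M\ge1$ |
| Wrapped normal mixtures of scale $\sigma$ | $\exp\{-\Theta(d\sigma^2M^{2/d})\}$ | all $d$, $\sigma\le1$, $M\ge(C/\sigma)^d$ |

The lower bounds start from a known idea. An algorithm that reads $M$ bits has output probabilities of degree at most $M$ in those bits (Nisan and Szegedy 1994; see Nacu and Peres 2005 for Bernoulli factories), whereas normalization is not polynomial. That argument needs perturbations with disjoint supports, which analytic classes such as normal mixtures do not have. We replace disjointness by the classical fact that a moment matrix of $M$ atoms has rank at most $M$.

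For the upper bounds, we allow the acceptance weights of a rejection sampler to exceed one and repair the resulting negative mass without adding bias. Similar signed series are used to estimate the reciprocal of an integral (Booth 2007; Lyne et al. 2015). Our proposals are learned with sparse grids (Smolyak 1963), weighted majority (Littlestone and Warmuth 1994), and Gaussian process prediction (Kakade, Seeger, and Foster 2005).

Section 2 describes the sampler, and Section 3 states the minimax results for the first two classes. Section 4 gives the general lower bound. Section 5 treats normal mixtures, and Section 6 concludes. The proofs are in the Appendix.

## 2. Signed Rejection Sampler

Let $\mathcal D=[0,1]^d$, let $p\ge0$ be a bounded Borel function on $\mathcal D$ with $Z=\int p>0$, and let $\Pi$ have density $p/Z$. A *sampler with budget $M$* is a randomized Borel procedure that evaluates $p$ exactly at no more than $M$ points and returns $X\in\mathcal D$. Each point may depend on the earlier answers, and $X$ need not be an evaluated point. The sampler knows the class of targets but not $Z$. The minimax error of a class is

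$$\mathcal E_M=\inf_{\text{samplers}}\ \sup_p\ \sup_A|P(X\in A)-\Pi(A)|,$$

where $A$ ranges over Borel sets. We write $\|\nu\|$ for the total variation norm of a signed measure and $\delta_x$ for a unit mass at $x$.

Let $\mathcal F_k$ be the history after $k$ steps. A *batch* is an $\mathcal F_k$-measurable random signed measure $\nu_k$ of bounded norm such that

$$E(\nu_k\mid\mathcal F_{k-1})=c_k\Pi\tag{1}$$

for a scalar $c_k$, which the sampler need not know. One example is $\{p(x)/q(x)\}\delta_x$, with $x$ drawn from a density $q$ that is bounded away from zero. Another is the *GLS batch* $|Y|^{-1}\sum_{y\in Y}p(y\oplus u)\delta_{y\oplus u}$, where $Y$ is a finite point set, $u$ is uniform and $\oplus$ is addition modulo one. In both examples $c_k=Z$.

**Algorithm 1** The signed rejection sampler

*Input:* An oracle for $p$, a number of batches $n$, and constants $\theta_1,\dots,\theta_n\in[0,1]$.

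1. **Pilot.** Evaluate $p$ at fixed points and form an approximation of $p$. Set $\bar\nu_0=0$ and $T_0=1$.
2. **Merging.** For $k=1,\dots,n$, generate a batch $\nu_k$, put $W_k=\nu_k(\mathcal D)$ and $T_k=T_{k-1}(1-W_k)$, and set
$$\bar\nu_k=(1-\theta_kW_k)\,\bar\nu_{k-1}+\{\theta_k+(1-\theta_k)T_{k-1}\}\,\nu_k.\tag{2}$$
3. **Padding.** Set $\nu=\bar\nu_n+\Gamma$, where $\Gamma$ is a random signed measure of bounded norm with $\Gamma(\mathcal D)=0$ and $E\Gamma=0$.

*Output:* A draw $X$ from $\nu/\nu(\mathcal D)$ if $\nu$ is nonnegative and nonzero, and a uniform point otherwise.

**Proposition 1.** *Suppose that, for each $k$, either $\theta_k=0$ or $c_k$ is nonrandom. Then $\nu(\mathcal D)=1-T_n$, $E\nu=(1-ET_n)\Pi$, and*

$$\sup_A|P(X\in A)-\Pi(A)|\le E\prod_{k=1}^n|1-W_k|+E\big[(1+\|\nu\|)\,I\{\nu\not\ge0\}\big].\tag{3}$$

Thus the errors of the batch masses multiply, provided that $\nu$ is nonnegative. If $\theta_k=0$ and $0\le W_k\le1$, then (2) is the usual series of rejection sampling. If $\theta_k=1/2$, both coefficients in (2) are nonnegative whenever all $W_k$ lie in $[0,2]$. Hence $n$ independent GLS batches, scaled so that $W_k\le2$, can be merged into one draw with error at most $(E|1-W_1|)^n$. This needs no further evaluations.

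## 3. Theoretical Results

Let $\|p\|_{\rm HK}=|p(\mathbf 1)|+V_{\rm HK}(p)$, where $V_{\rm HK}$ is the Hardy–Krause variation anchored at $\mathbf 1$. For an integer $s\ge1$, let $\|f\|_{C^s}=\max_{|\alpha|\le s}\|\partial^\alpha f\|_\infty$. Each of the following assumptions defines a class of targets.

**Assumption 1.** $\|p/Z\|_{\rm HK}\le V$, where $V\ge2$.

**Assumption 2.** $p$ is proportional to $e^f$ with $\|f\|_{C^s}\le B$, where $B\ge1$.

Neither assumption limits the number of modes. Assumption 1 is the type of condition used for GLS, and it permits jumps and zeros. It does not yield tight envelopes for rejection sampling, since a narrow bump of constant height can lie between the evaluated points. Large weights are therefore possible, but the next lemma shows that learning makes them rare.

**Lemma 1.** *Let Assumption 1 hold, let $M\ge M_0(d,V)$, and put $\lambda=\log M$ and $\varepsilon=\lambda^{8d+7}/M$. After at most $M/\lambda$ evaluations at fixed points, $p$ can be rescaled so that $|Z-1|\le\varepsilon$. Positive densities $q_1,\dots,q_M$ can then be chosen successively, using only earlier evaluations, so that the weights $W_k=p(x_k)/q_k(x_k)$, $x_k\sim q_k$, satisfy:*

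1. *$W_k\le M$ and $E(|1-W_k|\mid\mathcal F_{k-1})\le11\varepsilon$;*
2. *with probability at least $1-e^{-M\lambda^2/3}$, at most $6M/\lambda^2$ of them exceed 2.*

The sampler first spends $o(M)$ evaluations on GLS batches. Their masses are close to one for every shift, so they make $|T_k|$ small with certainty. This margin absorbs the later large weights.

**Theorem 1.** *For the class in Assumption 1, there is an absolute constant $c>0$ such that, for $M\ge M_0(d,V)$,*

$$\Big(\frac cM\Big)^M\le\mathcal E_M\le\Big\{\frac{(\log M)^{8d+8}}M\Big\}^M.$$

It follows that the least budget giving error $\gamma$ is $(1+o(1))\log(1/\gamma)/\log\log(1/\gamma)$ as $\gamma\to0$. The leading constant is the same for all fixed $d$ and $V$.

Under Assumption 2 the logarithms can be removed. Each evaluation must then supply a factor in (3) and also improve the later factors. The following bound, which holds for every sequence of points, makes this possible.

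**Lemma 2.** *For each $n$ there is a rule that constructs a function $f_k$ from $(x_i,f(x_i))_{i<k}$ such that, for all $f\in C^s(\mathcal D)$ and all $x_1,\dots,x_n\in\mathcal D$,*

$$\prod_{k=1}^n|f(x_k)-f_k(x_k)|\le\big(C_{s,d}\,\|f\|_{C^s}\,n^{-s/d}\big)^n.$$

**Theorem 2.** *For the class in Assumption 2, there are $c,C>0$, depending only on $s$ and $d$, such that for all $B,M\ge1$,*

$$(c\,a_M)^M\le\mathcal E_M\le(C\,a_M)^M,\qquad a_M=\min\{1,BM^{-s/d}\}.$$

*The upper bound is attained with two parallel rounds of evaluations.*

The optimal error with random points is thus the $M$th power of the optimal error with deterministic points, up to a constant in the base. The upper bound is informative when $a_M<1/C$. Rebalancing the two stages of Holzmüller and Bach (2023) would give it with an additional factor $\{\log(1/a_M)\}^{sM/d}$, which the signed construction removes.

## 4. Indistinguishable Targets

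In this section, put $n=M+1$ and $\ell=\lceil n^{1/d}\rceil$. Write $\chi_k(x)=\exp(2\pi i\,k\cdot x)$, and let $\mathcal T_L$ be the space of real trigonometric polynomials with frequencies in $\{-L,\dots,L\}^d$.

Let $Y\subset[0,1)^d$ be the grid of spacing $1/(3\ell)$ containing the origin, and put $N=|Y|=(3\ell)^d$. With the Fejér kernels $F_m(t)=\sum_{|j|<m}(1-|j|/m)e^{2\pi ijt}\ge0$, define the de la Vallée Poussin kernels

$$v_y(x)=N^{-1}\prod_{j=1}^d(2F_{2\ell}-F_\ell)(x_j-y_j),\qquad y\in Y.$$

Choose distinct $k_1,\dots,k_n\in\{0,\dots,\ell-1\}^d$. The $n\times N$ matrix $\Psi=(N^{-1/2}\chi_{k_j}(y))$ has orthonormal rows. Its squared maximal minors therefore sum to one, and they define a determinantal point process on $Y$ (Lyons 2003).

**Algorithm 2** The priors $P_+$ and $P_-$ with amplitude $0<a\le4^{-d}/2$

1. Draw an $n$-element set $S\subset Y$ with probability $|\det\Psi_S|^2$.
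2. For $y\notin S$, draw $u_y$ independently and uniformly from $[-a,a]$.
3. Draw $(u_y)_{y\in S}$ uniformly from $\{-a,a\}^S$, subject to the product of the signs being $+1$ for $P_+$ and $-1$ for $P_-$.
4. Return $p_u(x)=1+a\cos(2\pi x_1)+\sum_yu_yv_y(x)$.

**Lemma 3.** *The output of any sampler with budget $M$ has the same distribution when the target is drawn from $P_+$ as when it is drawn from $P_-$.*

The averages of the normalized targets under the two priors nevertheless differ. This gives the general lower bound.

**Theorem 3.** *Let $0<\varepsilon\le1/2$. For every sampler with budget $M$ there is a target $p=1+f$, with $f\in\mathcal T_{2\ell}$ and $\|f\|_\infty\le\varepsilon$, such that*

$$\sup_t|P(X_1\le t)-\Pi(x_1\le t)|\ge(66^{-d}\varepsilon)^{M+2}.$$

All our lower bounds follow from Theorem 3, so they also hold in the Kolmogorov distance used for GLS. By truncation, they also bound from below the worst-case probability that an exact sampler needs more than $M$ evaluations. If each evaluation also returns the gradient, Theorem 3 remains true with $M$ replaced by $2M$ in $\ell$ and in the exponent.

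## 5. Application: Normal Mixtures

We consider a periodic version of the test family of Yi et al. (2023), with arbitrary locations and weights. Let $\varphi_\sigma$ be the $N(0,\sigma^2I_d)$ density.

**Assumption 3.** $p=\mu*\varphi_\sigma$, where $0<\sigma\le1$ and $\mu$ is a nonzero, nonnegative, locally finite, $\mathbb Z^d$-periodic measure on $\mathbb R^d$.

**Theorem 4.** *For the class in Assumption 3, there are absolute constants $c,C>0$ such that, for all $d\ge1$ and $M\ge(C/\sigma)^d$,*

$$\exp(-Cd\sigma^2M^{1+2/d})\le\mathcal E_M\le\exp(-cd\sigma^2M^{1+2/d}).$$

*The upper bound is attained with two parallel rounds of evaluations, the first on a rank-1 lattice.*

The upper bound follows the plan of interpolating and then rejecting, with an envelope built from a Gaussian-regularized cardinal series (Qian 2003). The lower bound holds although every exact evaluation depends on every mode.

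For comparison, the pigeonhole principle gives any integration lattice of $M$ points a dual vector $k\ne0$ with $\|k\|_\infty\le M^{1/d}$. A GLS draw satisfies $E\chi_k(X)=0$, whereas a single mode has $|\int\chi_k\,d\Pi|=\exp(-2\pi^2\sigma^2|k|^2)$. The worst-case error of GLS is therefore at least $\frac12\exp(-2\pi^2d\sigma^2M^{2/d})$. The optimal exponent is larger by a factor of order $M$.

## 6. Conclusions and Discussions

We have found the logarithm of the minimax sampling error, with its leading constant, for densities of bounded variation and for smooth log-densities. For normal mixtures we have found it up to absolute constants. The lower bounds apply to every method with a fixed evaluation budget, including adaptive and Markov chain methods.

The results concern one draw and count only exact evaluations. The sampler for Theorem 1 works with a very large finite family of functions and is not computationally efficient. The merging rule (2) for GLS batches is inexpensive, but we have not tested it numerically. The exact power of the logarithm in Theorem 1, the sharp constant in Theorem 4, and the range $M<(C/\sigma)^d$ for mixtures remain open.

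## Appendix: Proofs

### A.1. Proof of Proposition 1

If $\bar\nu_{k-1}$ has mass $1-T_{k-1}$, then (2) gives $\bar\nu_k$ the mass $1-T_{k-1}+W_kT_{k-1}=1-T_k$. By (1),

$$E(\bar\nu_k\mid\mathcal F_{k-1})=(1-\theta_kc_k)\bar\nu_{k-1}+\{\theta_k+(1-\theta_k)T_{k-1}\}c_k\Pi.$$

Since $\theta_kc_k$ is nonrandom, induction shows that $E\bar\nu_n$ is a multiple of $\Pi$. Its mass identifies the multiple as $1-ET_n$. Adding $\Gamma$ changes neither the mass nor the mean.

Let $\hat\Pi$ be the random probability measure from which $X$ is drawn. If $\nu\ge0$, then $\|\hat\Pi-\nu\|=|T_n|$, including when $\nu=0$. Otherwise $\|\hat\Pi-\nu\|\le1+\|\nu\|$. Also $\|E\nu-\Pi\|\le E|T_n|$. The left side of (3) equals $\|E\hat\Pi-\Pi\|/2$, so the triangle inequality finishes the proof. ∎

### A.2. Proof of Lemma 1

Throughout, $M$ is large in terms of $d$ and $V$. Recall that $V_{\rm HK}$ is the sum of the Vitali variations on the faces obtained by fixing some coordinates, possibly none, at 1. Expanding $p$ about $\mathbf 1$ in mixed differences shows that $\|p\|_{\rm HK}$ bounds both $\sup|p|$ and the variation of $p$ along any axis-parallel line.

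*The pilot.* For $h$ on $(0,1]$, let $I_lh(t)=h(2^{-l}\lceil2^lt\rceil)$, and let $I_{-1}=0$. For $\mathbf l\in\mathbb N_0^d$, put $\Delta_{\mathbf l}=\bigotimes_j(I_{l_j}-I_{l_j-1})$ and $|\mathbf l|=\sum_jl_j$. The function $\Delta_{\mathbf l}p$ is constant on each of $2^{|\mathbf l|}$ dyadic boxes and is determined by $2^{|\mathbf l|}$ evaluations. For $\mathbf l\ne0$, its nonzero values are, up to sign, mixed differences of $p$ over nonoverlapping boxes in one face. Hence, for all $\mathbf l$,

$$\sum_{\text{boxes}}|\text{value of }\Delta_{\mathbf l}p|\le\|p\|_{\rm HK},\qquad\|\Delta_{\mathbf l}p\|_1\le2^{-|\mathbf l|}\|p\|_{\rm HK}.\tag{4}$$

Let $p_L=\sum_{\max_jl_j\le L}\Delta_{\mathbf l}p=I_L^{\otimes d}p$. Rounding one coordinate at a time gives

$$\|p-p_L\|_1\le d\,2^{-L}\|p\|_{\rm HK}.\tag{5}$$

Take the largest integer $r$ with $(r+1)^d2^r\le M/\lambda$, and set $\hat p=\sum_{|\mathbf l|\le r}\Delta_{\mathbf l}p$. This uses at most $M/\lambda$ evaluations. By (4) and (5),

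$$\|p-\hat p\|_1/Z=O(r^{d-1}2^{-r})=O(\lambda^{2d}/M)=o(\varepsilon).$$

Divide $p$ and $\hat p$ by $\int\hat p$. Then $\int\hat p=1$, $|Z-1|\le\|p-\hat p\|_1\le\varepsilon$, and $\|p\|_{\rm HK}\le2V$.

*A finite family.* Put $L=\lceil\lambda^4\rceil$, $\eta=\varepsilon/\{2(L+1)^d\}$ and $K=2V(L+1)^d/\eta$. Consider all sums of at most $K$ terms $\pm\eta I_R$, where $I_R$ is the indicator of a dyadic box with sides at least $2^{-L}$. Truncate each sum to the range $[0,2V]$. Let $\mathcal G$ consist of those resulting functions $g$ for which $\|g-\hat p\|_1\le2\varepsilon$. There are fewer than $2^{d(L+1)}$ boxes, so

$$\log_2|\mathcal G|\le K\{d(L+1)+2\}=O(M/\lambda^3)\le M/\lambda^2.$$

Round every value of every $\Delta_{\mathbf l}p$ in $p_L$ toward zero to a multiple of $\eta$, then sum and truncate. By (4), this gives a function $g^*$ of the above form. Since $0\le p_L\le2V$, we have $|g^*-p_L|\le\varepsilon/2$. By (5), $\|g^*-p\|_1\le\varepsilon$, so $g^*\in\mathcal G$. Markov's inequality shows that $A=\{|p-g^*|>\varepsilon\}$ has volume $|A|\le4dV2^{-L}/\varepsilon$.

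*The proposals.* Give each $g\in\mathcal G$ initial weight one. At step $k$, let $g_k$ be the pointwise lower weighted median of $\mathcal G$, and set

$$q_k=(g_k+\varepsilon)/z_k,\qquad z_k=\int(g_k+\varepsilon).$$

After evaluating $p(x_k)$, halve the weight of every $g$ with $|g(x_k)-p(x_k)|>\varepsilon$.

For any $x$ and $t$, at least half of the weight is on functions satisfying

$$|g(x)-t|\ge|g_k(x)-t|.\tag{6}$$

Taking $t=\hat p(x)$ and integrating gives $\|g_k-\hat p\|_1\le4\varepsilon$. Therefore $|z_k-1|\le5\varepsilon$, $\|q_k-p\|_1\le11\varepsilon$, and $\varepsilon/2\le q_k\le3V$. Part 1 follows, because $W_k\le4V/\varepsilon\le M$ and $E(|1-W_k|\mid\mathcal F_{k-1})=\|q_k-p\|_1$.

If $W_k>2$, then $p(x_k)>g_k(x_k)+\varepsilon$, since $z_k\le2$. By (6), such a step multiplies the total weight by at most $3/4$. Suppose there are $J$ such steps, and that $H$ of the points $x_k$ fall in $A$. The final weight of $g^*$ gives $2^{-H}\le|\mathcal G|(3/4)^J$, so $J\le3(H+\log_2|\mathcal G|)$.

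Given the past, each point falls in $A$ with probability at most $3V|A|\le e^{-\lambda^4/2}$. A union bound over sets of indices gives

$$P(H>M/\lambda^2)\le2^Me^{-M\lambda^2/2}\le e^{-M\lambda^2/3}.$$

This proves part 2. ∎

### A.3. Proof of the Upper Bound in Theorem 1

Use the pilot of Lemma 1 and take $\Gamma=0$. Begin with $n_0=\lceil7M/\lambda\rceil$ independent GLS batches on the regular grid of $b^d$ points, where $b=\lceil8dV\rceil$, and use $\theta_k=1/2$.

A shifted $b$-point rectangle rule integrates a univariate function with error at most its variation divided by $b$. Applying this in each coordinate gives $|W_k-Z|\le2dV/b\le1/4$ for every shift. Hence $|1-W_k|\le1/e$, $\bar\nu_{n_0}\ge0$, and $|T_{n_0}|\le e^{-7M/\lambda}$.

Spend the remaining $n_1=M-O(M/\lambda)$ evaluations on the batches $W_k\delta_{x_k}$ of Lemma 1, with $\theta_k=1/M$. In both phases $c_k=Z$, which is nonrandom because the pilot is deterministic.

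On the event in part 2 of Lemma 1, every $k\ge n_0$ satisfies

$$|T_k|\le e^{-7M/\lambda}M^{6M/\lambda^2}=e^{-M/\lambda}\le1/M.$$

Both coefficients in (2) are then nonnegative, so $\nu\ge0$. On every outcome, (2) gives $\|\bar\nu_k\|\le\|\bar\nu_{k-1}\|+M^k$, and hence $1+\|\nu\|\le3M^M$. Proposition 1 now yields

$$\mathcal E_M\le(11\varepsilon)^{n_1}+3M^Me^{-M\lambda^2/3}.$$

Since $(11\varepsilon)^{-(M-n_1)}\le M^{O(M/\lambda)}=e^{O(M)}$, the right side is at most $(\lambda\varepsilon)^M$ for large $M$. ∎

### A.4. Proof of Lemma 2

The rule will be linear in $f$, so assume $\|f\|_{C^s}=1$. Constants depend only on $s$ and $d$. Choose $J$ with $2^{Jd}\le n<2^{(J+1)d}$, and put $\tau=2^{-Js}$.

On each dyadic cube of side $2^{-j}$, let $P_jf$ be the Taylor polynomial of degree $s-1$ at the center. Then $\|f-P_jf\|_\infty\le C2^{-js}$. Put $P_{-1}f=0$.

Let $D$ be the number of monomials of degree less than $s$. Define $\phi_j(x)\in\mathbb R^{D2^{jd}}$ with one block for each cube. The block of the cube containing $x$ lists these monomials, in coordinates that map the cube to $[0,1]^d$, and the other blocks are zero. Then $|\phi_j(x)|^2\le D$. Equivalence of norms on polynomials gives

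$$P_jf-P_{j-1}f=2^{-js}\beta_j^\top\phi_j,\qquad\|\beta_j\|_\infty\le C.$$

Let $\Phi_j$ have rows $\phi_j(x_k)^\top$, let $\mathbf f=(f(x_k))_{k\le n}$, and put

$$K=\tau^2I+\sum_{j=0}^J4^{-js}\Phi_j\Phi_j^\top.$$

We have $\mathbf f=\tau\mathbf r+\sum_j2^{-js}\Phi_j\beta_j$ with $\|\mathbf r\|_\infty\le C$. Whenever $\mathbf f=G\beta$ and $K=GG^\top$ is invertible, $\mathbf f^\top K^{-1}\mathbf f\le|\beta|^2$. Thus

$$\mathbf f^\top K^{-1}\mathbf f\le|\mathbf r|^2+\sum_j|\beta_j|^2\le Cn.\tag{7}$$

For positive semidefinite matrices, $\det(I+G_1+G_2)\le\det(I+G_1)\det(I+G_2)$. The matrix $\Phi_j^\top\Phi_j$ has size $D2^{jd}$ and trace at most $Dn$. The arithmetic–geometric mean inequality therefore gives

$$\log\det(K/\tau^2)\le\sum_{j=0}^JD2^{jd}\log\big(1+4^{(J-j)s}n2^{-jd}\big)\le Cn\sum_{i\ge0}(i+1)2^{-id}\le C'n.\tag{8}$$

Let $K=LL^\top$ be the Cholesky factorization, and let $\xi=L^{-1}\mathbf f$. The first $k$ rows of $L$ depend only on $x_1,\dots,x_k$, and $\xi_1,\dots,\xi_{k-1}$ depend only on the first $k-1$ evaluations. So $f_k(x_k)=\sum_{i<k}L_{ki}\xi_i$ defines a function of $x_k$ that is known before step $k$. Its error is $f(x_k)-f_k(x_k)=L_{kk}\xi_k$. By (7) and (8),

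$$\prod_k|L_{kk}\xi_k|\le(\det K)^{1/2}(|\xi|^2/n)^{n/2}\le(C\tau)^n.$$

Finally, $\tau\le2^sn^{-s/d}$. ∎

### A.5. Proof of the Upper Bound in Theorem 2

By enlarging $C$, we may assume that $a_M$ is below a small constant. Replace $f$ by $\log\{p/p(0)\}$, which has norm at most $2B$. Piecewise polynomial interpolation at $m\le C_1B^{d/s}$ fixed points, including 0, gives $\hat f$ with $\|f-\hat f\|_\infty\le1/20$. Here $m\le C_1Ma_M^{d/s}\le M/2$.

Let $Q$ have density proportional to $e^{\hat f}$, and put $w=e^{f-\hat f}$, so that $\Pi$ is proportional to $wQ$. In the second round, evaluate $p$ at $n=M-m$ independent points $x_k\sim Q$.

Take $f_k$ from Lemma 2. Truncate $f_k-\hat f$ to $[-1/20,1/20]$, and let $g_k$ be the exponential of the result. Define

$$z_k=\int g_k\,dQ,\qquad R_k=\frac{w(x_k)-g_k(x_k)}{z_k},\qquad\nu_k=\frac{g_k}{z_k}Q+R_k\delta_{x_k}.$$

Then $E(\nu_k\mid\mathcal F_{k-1})=wQ/z_k$, so $\nu_k$ is a batch, and $W_k=1+R_k$. Since $e^{1/10}<9/8$,

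$$\frac78\le\frac{g_k}{z_k}\le\frac98,\qquad|R_k|\le\min\Big\{\frac18,\ 2|f(x_k)-f_k(x_k)|\Big\}.$$

Run Algorithm 1 with $\theta_k=0$ and $\Gamma=\sum_{k=1}^n8^{-k}(\delta_{x_k}-Q)$. This gives

$$\nu=\sum_{k=1}^n(8^{-k}-T_k)\delta_{x_k}+\sum_{k=1}^n\Big(T_{k-1}\frac{g_k}{z_k}-8^{-k}\Big)Q.$$

The atoms are nonnegative because $|T_k|\le8^{-k}$. The second sum has density at least $\frac78-\frac98\cdot\frac17-\frac17>0$ with respect to $Q$. Hence $\nu\ge0$ always.

Proposition 1 and Lemma 2 bound the error by $(C_2a_M)^{M-m}$, where we may take $C_2\ge1$. Since $m\log(1/a_M)\le C_1Ma_M^{d/s}\log(1/a_M)\le C_3M$, this is at most $(Ca_M)^M$. ∎

### A.6. Proof of Lemma 3

The Fourier coefficients of $2F_{2\ell}-F_\ell$ equal one for $|j|\le\ell$ and vanish for $|j|\ge2\ell$. Both Fejér kernels average to one over any translate of the univariate grid. Consequently $v_y\in\mathcal T_{2\ell}$, and

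$$\int v_y=\frac1N,\qquad\sum_y|v_y|\le3^d,\qquad\sum_y\chi_k(y)v_y=\chi_k\quad(\|k\|_\infty\le\ell).\tag{9}$$

In particular, $\|p_u-1\|_\infty\le4^da\le1/2$.

Let $U$ be uniform on $[-a,a]^Y$ and independent of $S$. Write $\partial_S=\prod_{y\in S}\partial/\partial u_y$. Applying the fundamental theorem of calculus in each coordinate of $S$ gives, for smooth $G$,

$$E_+G(u)-E_-G(u)=2a^nE\,\partial_SG(U).\tag{10}$$

*Fixed points.* Take $x^{(1)},\dots,x^{(M)}\in\mathcal D$ and real $t_1,\dots,t_M$, and put $\xi_y=\sum_rt_rv_y(x^{(r)})$. By the Cauchy–Binet formula,

$$E\prod_{y\in S}\xi_y=\det\{\Psi\,{\rm diag}(\xi)\,\Psi^*\}.$$

Let $\psi(x)=(\chi_{k_j}(x))_{j\le n}$. By (9), the matrix on the right equals

$$N^{-1}\sum_{r=1}^Mt_r\,\psi(x^{(r)})\psi(x^{(r)})^*.$$

Its rank is at most $M<n$, so its determinant is zero.

For $G(u)=e^{i\xi\cdot u}$ we have $\partial_SG=i^nG\prod_{y\in S}\xi_y$, and so (10) vanishes. Thus $(p_u(x^{(r)}))_{r\le M}$ has the same characteristic function under the two priors.

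*Adaptive points.* Fix the sampler's random seed, and assume without loss of generality that it makes exactly $M$ evaluations. Let $H_k$ be the vector of its first $k$ answers. We claim that

$$(H_k,\ p_u(z_1),\dots,p_u(z_{M-k}))$$

has the same law under the two priors for all fixed $z_1,\dots,z_{M-k}$. The case $k=0$ has just been proved.

Suppose the claim holds for some $k<M$. The next evaluation point is a Borel function $x(H_k)$. Approximate this function pointwise by Borel functions $\tilde x_j$ with finite range. Splitting according to the value of $\tilde x_j(H_k)$ shows that

$$(H_k,\ p_u(\tilde x_j(H_k)),\ p_u(z_1),\dots,p_u(z_{M-k-1}))$$

has the same law under the two priors. Since $p_u$ is continuous, letting $j\to\infty$ proves the claim for $k+1$. The output is a function of $H_M$ and the seed, which proves the lemma. ∎

If gradients are also observed, differentiate (9). Each point then contributes a matrix $t\psi\psi^*+\dot\psi\psi^*+\psi\dot\psi^*$, where $\dot\psi$ is a directional derivative of $\psi$. This has rank at most two, so the same proof works with $n=2M+1$.

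### A.7. Proof of Theorem 3

Take $a=4^{-d}\varepsilon$, so that every $p_u$ has the required form. Put $h(x)=\cos(2\pi x_1)$ and $b_y=\int hv_y$. By (9), $\sum_yb_y=\int h=0$. The mean of $h$ under the normalized target is

$$G(u)=\frac{a/2+b\cdot u}{Z_u},\qquad Z_u=1+\frac1N\sum_yu_y.$$

Differentiation gives

$$\partial_SG=\frac{(-1)^nn!}{N^n}\,\frac{a/2+b\cdot u}{Z_u^{n+1}}+\frac{(-1)^{n-1}(n-1)!}{N^{n-1}}\,\frac{\sum_{y\in S}b_y}{Z_u^n}.$$

The law of $S$ is invariant under translations of the grid modulo one, so $E\sum_{y\in S}b_y=0$. The coordinates of $U$ are exchangeable, so $E(b\cdot U\,Z_U^{-n-1})=0$. Jensen's inequality gives $EZ_U^{-n-1}\ge1$. Using (10), $N\le6^dn$ and $n!\ge(n/e)^n$, we obtain

$$|E_+G-E_-G|\ge a^{n+1}\,n!\,N^{-n}\ge a^{n+1}(6^de)^{-n}.$$

By Lemma 3, $E_+h(X)=E_-h(X)$. Hence some target $p_u$ satisfies

$$|Eh(X)-G(u)|\ge\tfrac12a^{n+1}(6^de)^{-n}.$$

The function $\cos(2\pi t)$ has variation 4 on $[0,1]$. Integration by parts shows that the Kolmogorov error of the first coordinate is at least

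$$\tfrac18a^{n+1}(6^de)^{-n}\ge\Big(\frac{\varepsilon}{24^de}\Big)^{n+1}\ge(66^{-d}\varepsilon)^{M+2}.\qquad∎$$

### A.8. Proofs of the Lower Bounds in Theorems 1, 2 and 4

We use Bernstein's inequality $\|\partial_jf\|_\infty\le4\pi\ell\|f\|_\infty$ for $f\in\mathcal T_{2\ell}$, and the bound $\ell\le4M^{1/d}$.

*Theorem 1.* Restrict to targets that depend only on $x_1$, which reduces the problem to $d=1$ and $\ell=M+1$. Take $\varepsilon=1/(20\ell)$. The normalized targets in Theorem 3 have norm at most $(1+\varepsilon+4\pi\ell\varepsilon)/(1-\varepsilon)\le2$. Thus $\mathcal E_M\ge\{1320(M+1)\}^{-M-2}\ge(c/M)^M$.

*Theorem 2.* Take $\varepsilon=c_1a_M$ with $c_1\le1/2$. The chain rule and Bernstein's inequality give $\|\log(1+f)\|_{C^s}\le C\varepsilon\ell^s$, which is at most $B$ for small $c_1$. Theorem 3 gives $\mathcal E_M\ge(c_2a_M)^{M+2}$. Since $B\ge1$, we have $a_M^2\ge M^{-2s/d}\ge e^{-2sM/d}$, and the claim follows.

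*Theorem 4.* On $\mathcal T_{2\ell}$ with the supremum norm, the Laplacian $\nabla^2$ has norm at most $d(4\pi\ell)^2$. Take $\varepsilon=\frac12\exp(-8\pi^2d\sigma^2\ell^2)$. If $\|f\|_\infty\le\varepsilon$, then $g=\exp(-\sigma^2\nabla^2/2)f$ satisfies $\|g\|_\infty\le1/2$. So $1+f=(1+g)*\varphi_\sigma$ satisfies Assumption 3. Theorem 3 gives the claim, because $\sigma^2M^{2/d}\ge1$ allows the factor $66^{-d}/2$ to be absorbed. ∎

### A.9. Proof of the Upper Bound in Theorem 4

*The lattice.* Choose a prime $m\in[M/4,M/2]$, and put $R=\sqrt d\,m^{1/d}/20$. By the hypothesis on $M$, we may assume $m^{1/d}\ge10$. Comparing volumes, the number of integer vectors of length at most $2R$ is at most

$$\big\{\sqrt{2\pi e/d}\,(2R+\sqrt d/2)\big\}^d<m.$$

Also $2R<m$. For $z$ uniform on $\mathbb Z_m^d$, each nonzero vector $k$ among them therefore satisfies $k\cdot z\equiv0\pmod m$ with probability $1/m$. So some $z$ satisfies none of these congruences, and $z\ne0$ because $2R\ge1$. The lattice $\mathcal L=\mathbb Z^d+\mathbb Zz/m$ has $m$ points per unit cube, and all its nonzero dual vectors are longer than $2R$.

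*The approximation.* Let $D_R(x)=\int_{|\xi|\le R}e^{2\pi i\xi\cdot x}\,d\xi$. By periodicity, $m$ evaluations determine the periodic function

$$\hat p(x)=\frac1m\sum_{y\in\mathcal L}p(y)\,e^{-|x-y|^2/(2\sigma^2)}D_R(x-y).$$

For a Schwartz function $G$ with Fourier transform $\widehat G$, Poisson summation gives

$$\frac1m\sum_{y\in\mathcal L}G(y)D_R(x-y)=\int_{|\xi|\le R}\sum_{k\in\mathcal L^*}\widehat G(\xi+k)\,e^{2\pi i\xi\cdot x}\,d\xi.$$

The balls of radius $R$ about the dual vectors are disjoint. Hence this expression differs from $G(x)$ by at most $2\int_{|\xi|>R}|\widehat G|$.

Apply this to $G(y)=\varphi_\sigma(y-t)\,e^{-|x-y|^2/(2\sigma^2)}$, for which

$$G(x)=\varphi_\sigma(x-t),\qquad|\widehat G(\xi)|=(2\pi\sigma^2)^{d/2}\varphi_{\sqrt2\sigma}(x-t)\,e^{-\pi^2\sigma^2|\xi|^2}.$$

Use the bound $\int_{|\xi|>R}e^{-\pi^2\sigma^2|\xi|^2}d\xi\le e^{-\pi^2\sigma^2R^2/2}\{2/(\pi\sigma^2)\}^{d/2}$ and integrate against $\mu(dt)$. Writing $\mathcal Ah=h*\varphi_\sigma$, we get

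$$|p-\hat p|\le\varepsilon\,\mathcal Ap,\qquad\varepsilon=2^{d+1}e^{-\pi^2\sigma^2R^2/2}.$$

Now $R^2\ge dM^{2/d}/6400$. When $\sigma M^{1/d}$ exceeds a large absolute constant, it follows that $2\varepsilon\le\exp(-c'd\sigma^2M^{2/d})$.

*The envelope.* The operator $\mathcal A$ preserves order and the integral over a period. Iterating $p\le\hat p+\varepsilon\mathcal Ap$ gives

$$p\le\bar p:=\sum_{j\ge0}\varepsilon^j\mathcal A^j\hat p,\qquad\int_{\mathcal D}\bar p\le Z\,\frac{1+\varepsilon}{1-\varepsilon}.$$

The envelope $\bar p$ is determined by the first round. A rejection sampling trial under it fails with probability at most $2\varepsilon$. Run $M-m\ge M/2$ independent trials, and return the first accepted point, or any point if all trials fail. The error is at most $(2\varepsilon)^{M/2}\le\exp(-cd\sigma^2M^{1+2/d})$. ∎
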